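# AN ELEMENTARY PROOF OF A DIRECTIONAL OPTIMALITY CONDITION FOR MULTIOBJECTIVE PROGRAMS WITH GENERALIZED EQUATION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meng, Xiao and Ren gave a directional necessary condition for weakly Pareto solutions of a multiobjective program whose constraint is the generalized equation associated with a parameterized variational inequality. We prove this condition, with a nonzero objective multiplier, by minimizing one penalty function and differentiating at the minimizer. The proof uses no scalarization theorem, no Ekeland principle and no calculus of limiting subdifferentials or coderivatives. We assume that, along a critical direction, the objective is Lipschitz, the complementarity system is metrically subregular and their qualification condition holds. The result covers variational inequalities on convex sets. Examples show that a nonzero multiplier may fail to exist for a variational inequality on a nonconvex set, or for an objective that is only calm.

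**Key words:** *multiobjective program, parameterized variational inequality, directional metric subregularity, penalty function*

**Mathematics Subject Classification:** *49J53, 90C29, 90C33, 90C46*

## 1 Introduction

Let $\varphi:R^n\times R^m\to R^l$, let $F:R^n\times R^m\to R^m$ be of class $C^1$, and let $\Omega=\{y\mid g(y)\in R^q_-\}$ with $g:R^m\to R^q$ of class $C^2$. Meng, Xiao and Ren [11] study the problem

$$\text{(MP-PVI)}\qquad \min\ \varphi(x,y)\quad\text{s.t.}\quad y\in\Omega,\quad \langle F(x,y),y-z\rangle\le 0\ \ \forall z\in\Omega$$

by means of the program

$$\text{(MP-GEC)}\qquad \min\ \varphi(x,y)\quad\text{s.t.}\quad 0\in M(x,y):=F(x,y)+\nabla g(y)^TN_{R^q_-}(g(y)).$$

The two agree when $\Omega$ is convex and a constraint qualification holds. Treating the multiplier as a variable leads to

$$\text{(MP-CC)}\qquad \min\ \varphi(x,y)\quad\text{s.t.}\quad F(x,y)+\nabla g(y)^T\mu=0,\quad (g(y),\mu)\in\Gamma:=\operatorname{gph}N_{R^q_-}.$$

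Nondirectional optimality conditions for such problems can be found in [13, 15]. For a scalar objective, Gfrerer [6, Theorem 7] proved M-stationarity along each critical direction in which the constraints are metrically subregular. Bai and Ye [1, Theorem 3.1] obtained a related condition for inequality constraints from an exact penalty, Ekeland's principle and subdifferential calculus. Mao and Ye [9, Theorem 3.8] recently treated Asplund spaces with directional sum and preimage rules. Benko and Mehlitz [3] derived directional asymptotic conditions by penalization. For smooth programs with complementarity constraints, Harder [8] gave an elementary proof of nondirectional M-stationarity.

The main result of [11], Theorem 4.4, is a directional condition for the multiobjective problem. Its proof combines a nonlinear scalarization, the graphical derivative of the normal cone mapping, the chain rules of [2], a coderivative criterion for directional regularity and the argument of [6, Theorem 7]. The shortest route we can assemble from the literature works with (MP-CC). It obtains directional subregularity of the whole constraint system from [7, Theorem 2.6], applies [6, Theorem 7] to a maximum of the shifted objectives, and ends with a chain rule. The variational work is then done inside the quoted results.

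The proof given here needs none of them. Its features are the following.

- The objectives and both constraints enter a single Euclidean norm, which does not vanish at the minimizer of the penalty function. The norm can therefore be differentiated, and the multipliers are the normalized residuals.
- One quadratic term keeps the minimizer close to the critical ray. One comparison with a point satisfying the complementarity constraint gives nontriviality. The subregularity of the whole system never has to be established.
- The lower-level multiplier need not be unique, provided a solution of the linearized system (4.1) is given. Uniqueness serves only to produce such a solution.

The ingredients have a long history. Penalty proofs of multiplier rules go back to McShane [10]. Shifting the objective value to keep a penalty positive appears in Clarke [4]. Minimizing a Euclidean residual plus a quadratic term is Mordukhovich's method of metric approximations; see the proof of the finite-dimensional extremal principle in [12]. The comparison with a nearest point is the usual exact penalty argument, as in [1, Lemma 3.1]. Our contribution is their combination into one short directional proof.

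As printed, [11, Theorem 4.4] permits all multipliers to vanish, although its proof aims at a normalized objective multiplier. We prove the normalized statement. We take the constraint to be $0\in M(x,y)$, as the proof in [11] does, and we use the standard two-point definition of directional Lipschitz continuity. Without either convention the normalized statement is false (Examples 4.4 and 4.5).

Section 2 fixes the definitions. Section 3 contains the penalty argument. Section 4 deduces the optimality condition and gives the examples, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, $\mathcal B$ is the closed unit ball, $e=(1,\dots,1)\in R^l$, and $[a]_+$ is the componentwise positive part of $a$. A feasible point is a *local weakly Pareto solution* if no nearby feasible point has strictly smaller values of all objectives.

For a direction $d$ and $\delta>0$, put

$$U_\delta(d)=\{td'\mid 0\le t\le\delta,\ \|d'-d\|\le\delta\}.$$

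Each directional neighborhood $V_{\rho,\delta}(d)$ of [6, 11] contains a set of this form, and conversely. For $d=0$ both are balls, and for $d\neq0$ this follows from the continuity of $d'\mapsto d'/\|d'\|$. Either family may thus be used in the next definition.

**Definition 2.1** ([1, 6]). A mapping $f$ is *Lipschitz at $\bar p$ in direction $d$* if, for some $\delta,\ell>0$,

$$\|f(p)-f(p')\|\le\ell\|p-p'\|\qquad\forall p,p'\in\bar p+U_\delta(d).$$

Let $C$ be closed and $G(\bar p)\in C$. The multifunction $G(\cdot)-C$ is *metrically subregular at $(\bar p,0)$ in direction $d$* if, for some $\delta,\kappa>0$,

$$\operatorname{dist}(p,G^{-1}(C))\le\kappa\operatorname{dist}(G(p),C)\qquad\forall p\in\bar p+U_\delta(d).\tag{2.1}$$

We write $T_C$ for the contingent cone and $\widehat N_C$ for the regular normal cone [14]. If $s$ is a nearest point of $C$ to $w$, then $\langle w-s,s'-s\rangle\le\frac12\|s'-s\|^2$ for all $s'\in C$, so $w-s\in\widehat N_C(s)$. The regular subdifferential $\widehat\partial h(p)$ consists of all $\pi$ with $h(p')\ge h(p)+\langle\pi,p'-p\rangle+o(\|p'-p\|)$.

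**Definition 2.2** ([1, 2, 6]).

(i) $N_C(\bar s;\sigma)$ is the set of limits of vectors $\xi_k\in\widehat N_C(s_k)$, where $t_k\downarrow0$ and $C\ni s_k=\bar s+t_k\sigma+o(t_k)$.

(ii) For $h$ Lipschitz at $\bar p$ in direction $d$, $\partial h(\bar p;d)$ is the set of limits of vectors $\pi_k\in\widehat\partial h(p_k)$, where $t_k\downarrow 0$ and $p_k=\bar p+t_kd+o(t_k)$.

(iii) For a multifunction $S$ and $\bar s\in\operatorname{gph}S$, $D^*S(\bar s;\sigma)(b)=\{w\mid(w,-b)\in N_{\operatorname{gph}S}(\bar s;\sigma)\}$.

The following fact is known (compare [12, Theorem 2.34]). It is needed only for nonsmooth objectives.

**Lemma 2.3.** *Let $\varepsilon,r>0$. Suppose that $h$ is continuous near $p$ and that $h(p')\ge h(p)+\langle\pi,p'-p\rangle-\varepsilon\|p'-p\|$ for $p'$ near $p$. Then there are $\hat p$ and $\hat\pi\in\widehat\partial h(\hat p)$ with $\|\hat p-p\|\le r$ and $\|\hat\pi-\pi\|\le2\varepsilon$.*

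*Proof.* Decrease $r$ so that both assumptions hold on $p+r\mathcal B$. Let $\hat p$ minimize $h(p')-\langle\pi,p'\rangle+2\varepsilon r^{-1}\|p'-p\|^2$ on this ball. Comparison with $p$ gives $2\varepsilon r^{-1}\|\hat p-p\|^2\le\varepsilon\|\hat p-p\|$, so $\|\hat p-p\|\le r/2$. Thus $\hat p$ is an interior minimizer, and $\hat\pi=\pi-4\varepsilon r^{-1}(\hat p-p)$ has the required properties. □

Finally, let $(g(\bar y),\lambda)\in\Gamma$. The critical cone $\mathcal K=T_{R^q_-}(g(\bar y))\cap\{\lambda\}^\perp$ is a product. Its $i$th factor is $R$ if $g_i(\bar y)<0$, is $\{0\}$ if $\lambda_i>0$, and is $R_-$ otherwise. Since $\operatorname{gph}N_{R_-}=(R_-\times\{0\})\cup(\{0\}\times R_+)$, inspection of the three cases shows that

$$\Gamma-(g(\bar y),\lambda)\ \text{ coincides near the origin with the closed cone }\operatorname{gph}N_{\mathcal K}.\tag{2.2}$$

This is the orthant case of [5, Lemma 2E.4].

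## 3 A directional multiplier rule

Consider the problem

$$\min\ f(p)\quad\text{s.t.}\quad L(p)=0,\quad G(p)\in C,\tag{3.1}$$

where $p\in R^N$, $f$ takes values in $R^l$, $L$ and $G$ are $C^1$ mappings into Euclidean spaces, and $C$ is closed. Rules of the following type originate in [6, 7]. Our interest is in the proof.

**Theorem 3.1.** *Let $\bar p$ be a local weakly Pareto solution of (3.1). Suppose that $f$ is Lipschitz at $\bar p$ in direction $d$, that $G(\cdot)-C$ is metrically subregular at $(\bar p,0)$ in direction $d$, and that for some $t_k\downarrow0$*

$$\|[f(\bar p+t_kd)-f(\bar p)]_+\|+\|L(\bar p+t_kd)\|+\operatorname{dist}(G(\bar p+t_kd),C)=o(t_k).\tag{3.2}$$

*Then there are $a\in R^l_+$ and $b$, not both zero, and $\xi\in N_C(G(\bar p);\nabla G(\bar p)d)$ such that*

$$0\in\partial\langle a,f\rangle(\bar p;d)+\nabla L(\bar p)^Tb+\nabla G(\bar p)^T\xi.\tag{3.3}$$

*Proof.* We may assume $f(\bar p)=0$. Choose $\delta,\kappa,\ell>0$ such that (2.1) holds and $(f,L)$ is $\ell$-Lipschitz on $\bar p+U_\delta(d)$. For large $k$ this set contains the ball $B_k=\bar p+t_kd+t_k\delta\mathcal B$. Put $c=2\ell\kappa$ and

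$$\Phi_k(p)=\big([f(p)+t_k^2e]_+,\ L(p)\big),$$

$$P_k(p,s)=\big\|\big(\Phi_k(p),\ c(G(p)-s)\big)\big\|+\frac1{t_k}\|p-\bar p-t_kd\|^2 .$$

The mapping $\Phi_k$ is $\ell$-Lipschitz on $B_k$.

*Step 1: minimization.* The function $P_k$ is continuous on $B_k\times C$ and coercive in $s$, so it has a minimizer $(p_k,s_k)$ there. Let $r_k=(\Phi_k(p_k),c(G(p_k)-s_k))$. Taking $p=\bar p+t_kd$ and using (3.2), we see that the minimum is $o(t_k)$. Hence

$$r_k=o(t_k),\qquad p_k=\bar p+t_kd+o(t_k),\qquad s_k=G(\bar p)+t_k\nabla G(\bar p)d+o(t_k).\tag{3.4}$$

For large $k$, the point $p_k$ is therefore interior to $B_k$. Also $r_k\ne0$, since otherwise $p_k$ would be feasible with $f_i(p_k)\le-t_k^2$ for all $i$. Along a subsequence,

$$(a_k,b_k,\zeta_k):=r_k/\|r_k\|\to(a,b,\zeta),\qquad a\in R^l_+ .$$

Set $\xi=c\zeta$.

*Step 2: stationarity.* Minimality in $s$ says that $s_k$ is a nearest point of $C$ to $G(p_k)$. Thus $\zeta_k\in\widehat N_C(s_k)$, and (3.4) gives $\xi\in N_C(G(\bar p);\nabla G(\bar p)d)$.

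The function $(\alpha,\beta,\gamma)\mapsto\|([\alpha]_+,\beta,\gamma)\|$ has a $C^1$ square. Where it is positive, it is differentiable, and its gradient is the unit vector along $([\alpha]_+,\beta,\gamma)$. As $f$ is Lipschitz near $p_k$, minimality in $p$ gives, for fixed $k$ and $p\to p_k$,

$$0\le P_k(p,s_k)-P_k(p_k,s_k)=\langle a_k,f(p)-f(p_k)\rangle-\langle\pi_k,p-p_k\rangle+o(\|p-p_k\|),$$

where

$$\pi_k=-\nabla L(p_k)^Tb_k-c\nabla G(p_k)^T\zeta_k-\frac2{t_k}(p_k-\bar p-t_kd).$$

Replacing $a_k$ by $a$ costs at most $\ell\|a_k-a\|\,\|p-p_k\|$. So Lemma 2.3 applies to $h=\langle a,f\rangle$ at $p_k$, with $\varepsilon=\ell\|a_k-a\|+t_k$ and $r=t_k^2$. It yields $\hat p_k=\bar p+t_kd+o(t_k)$ and $\hat\pi_k\in\widehat\partial h(\hat p_k)$ with $\hat\pi_k-\pi_k\to0$. By (3.4), $\pi_k\to-\nabla L(\bar p)^Tb-\nabla G(\bar p)^T\xi$. This proves (3.3).

*Step 3: nontriviality.* By (2.1) there is $p_k'$ with $G(p_k')\in C$ and

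$$\|p_k'-p_k\|\le\kappa\|G(p_k)-s_k\|\le\frac{\|r_k\|}{2\ell}.$$

By (3.4), $p_k'=\bar p+t_kd+o(t_k)$, so $p_k'\in B_k$ for large $k$. The quadratic terms of $P_k$ at $p_k$ and $p_k'$ differ by at most

$$\frac1{t_k}\big(\|p_k-\bar p-t_kd\|+\|p_k'-\bar p-t_kd\|\big)\|p_k'-p_k\|=o(\|r_k\|).$$

The inequality $P_k(p_k,s_k)\le P_k(p_k',G(p_k'))$ now gives

$$\|r_k\|\le\|\Phi_k(p_k')\|+o(\|r_k\|)\le\|\Phi_k(p_k)\|+\tfrac12\|r_k\|+o(\|r_k\|).$$

Dividing by $\|r_k\|$ and passing to the limit, we get $\|(a,b)\|\ge\frac12$. □

## 4 Directional necessary optimality conditions

Let $(\bar x,\bar y)$ be feasible for (MP-GEC), and define

$$L(x,y,\mu)=F(x,y)+\nabla g(y)^T\mu,\qquad \mathcal H(y,\mu)=(g(y),\mu)-\Gamma,$$

$$\Lambda=\{\lambda\in N_{R^q_-}(g(\bar y))\mid L(\bar x,\bar y,\lambda)=0\}.$$

We call $(u,v)$ a *critical direction* if

- $(u,v,0)\in T_{\operatorname{gph}M}(\bar x,\bar y,0)$, and
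- $[\varphi(\bar x+t_ku_k,\bar y+t_kv_k)-\varphi(\bar x,\bar y)]_+=o(t_k)$ for some $t_k\downarrow0$ and $(u_k,v_k)\to(u,v)$.

The second requirement holds if $\varphi'((\bar x,\bar y);(u,v))\in R^l_-$, so the critical directions of [11] are included.

For $\lambda\in\Lambda$, write $A=\sum_i\lambda_i\nabla^2g_i(\bar y)$ and let $\mathcal K$ be as in (2.2). The linearized system in the unknown $\eta\in R^q$ is

$$\nabla F(\bar x,\bar y)(u,v)+Av+\nabla g(\bar y)^T\eta=0,\qquad\eta\in N_{\mathcal K}(\nabla g(\bar y)v).\tag{4.1}$$

**Lemma 4.1.** *If $\Lambda=\{\lambda\}$ and $(u,v)$ is critical, then (4.1) has a solution.*

*Proof.* There are $t_k\downarrow0$, $(x_k,y_k)=(\bar x,\bar y)+t_k(u,v)+o(t_k)$ and $\mu_k\in N_{R^q_-}(g(y_k))$ with $L(x_k,y_k,\mu_k)=o(t_k)$. Put $\eta_k=(\mu_k-\lambda)/t_k$. Then

$$\nabla g(y_k)^T\eta_k=\frac{L(x_k,y_k,\mu_k)-L(x_k,y_k,\lambda)}{t_k}\to-\nabla F(\bar x,\bar y)(u,v)-Av .$$

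Suppose that $\|\eta_k\|\to\infty$ along a subsequence. Then $\eta_k/\|\eta_k\|$ has a cluster point $\zeta\neq0$ with $\nabla g(\bar y)^T\zeta=0$. Moreover, $\zeta_i\ge0$ if $\lambda_i=0$, and $\zeta_i=0$ if $g_i(\bar y)<0$. Hence $\lambda+\varepsilon\zeta\in\Lambda$ for small $\varepsilon>0$, a contradiction.

So $(\eta_k)$ has a cluster point $\eta$, which solves the equation in (4.1). Since $(g(y_k),\mu_k)\in\Gamma$, property (2.2) gives $(\nabla g(\bar y)v,\eta)\in\operatorname{gph}N_{\mathcal K}$. □

Given a solution $\eta$ of (4.1), we abbreviate

$$W(v^*)=D^*N_{R^q_-}\big((g(\bar y),\lambda);(\nabla g(\bar y)v,\eta)\big)(\nabla g(\bar y)v^*).$$

**Theorem 4.2.** *Let $(\bar x,\bar y)$ be a local weakly Pareto solution of (MP-GEC), let $(u,v)$ be a critical direction, and let $\varphi$ be Lipschitz at $(\bar x,\bar y)$ in direction $(u,v)$. Let $\lambda\in\Lambda$, and let $\eta$ be any solution of (4.1); one exists if $\Lambda=\{\lambda\}$. Suppose that $\mathcal H$ is metrically subregular at $((\bar y,\lambda),0)$ in direction $(v,\eta)$ and that*

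$$\left.\begin{aligned}&\nabla_xF(\bar x,\bar y)^Tv^*=0\\&\nabla_yF(\bar x,\bar y)^Tv^*+Av^*+\nabla g(\bar y)^Tw^*=0\\&w^*\in W(v^*)\end{aligned}\right\}\ \Longrightarrow\ v^*=0.\tag{4.2}$$

*Then there are $z^*\in R^l_+$ with $\sum_iz_i^*=1$, $v^*\in R^m$ and $w^*\in W(v^*)$ such that*

$$0\in\partial\langle z^*,\varphi\rangle((\bar x,\bar y);(u,v))+\nabla F(\bar x,\bar y)^Tv^*+\big(0,\ Av^*+\nabla g(\bar y)^Tw^*\big).\tag{4.3}$$

*Proof.* Problem (MP-CC) has the form (3.1) with $p=(x,y,\mu)$, $f(p)=\varphi(x,y)$, $G(p)=(g(y),\mu)$ and $C=\Gamma$. Its feasible points project to feasible points of (MP-GEC), so $\bar p=(\bar x,\bar y,\lambda)$ is a local weakly Pareto solution of it.

Let $d=(u,v,\eta)$. The coordinate projections map $U_\delta(d)$ into $U_\delta(u,v)$ and $U_\delta(v,\eta)$, and $G^{-1}(\Gamma)=R^n\times\mathcal H^{-1}(0)$. Thus the Lipschitz and subregularity assumptions of Theorem 3.1 hold. The Lipschitz property also lets us replace $(u_k,v_k)$ by $(u,v)$ in the definition of a critical direction. By (4.1) and (2.2), $\nabla L(\bar p)d=0$ and $G(\bar p)+t\nabla G(\bar p)d\in\Gamma$ for small $t>0$. Together these facts give (3.2).

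Theorem 3.1 provides $(z^*,v^*)\ne0$ with $z^*\in R^l_+$, and $(w^*,\omega)\in N_\Gamma((g(\bar y),\lambda);(\nabla g(\bar y)v,\eta))$, such that (3.3) holds. Since $f$ does not depend on $\mu$, the $\mu$-component of (3.3) is $\nabla g(\bar y)v^*+\omega=0$. This says that $w^*\in W(v^*)$. The $(x,y)$-component is (4.3).

If $z^*=0$, then (4.3) and (4.2) force $v^*=0$, which is impossible. It remains to divide the multipliers by $\sum_iz_i^*$. □

**Remark 4.3.** Theorem 4.2 contains [11, Theorem 4.4], read with the conventions stated in the Introduction.

(i) In [11], $M$ is also written as $F+N_\Omega$, and $\Lambda$ is assumed to be a singleton. In that case no nonzero $\zeta\in N_{R^q_-}(g(\bar y))$ satisfies $\nabla g(\bar y)^T\zeta=0$, for $\lambda+\zeta$ would be a second multiplier. This is the Mangasarian–Fromovitz condition. It persists near $\bar y$ and implies $N_\Omega(y)=\nabla g(y)^TN_{R^q_-}(g(y))$ there [14, Theorem 6.14]. The two descriptions of $M$ therefore agree locally.

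(ii) Let $\Omega$ be convex. Then $\nabla g_i(y)(z-y)\le0$ whenever $y,z\in\Omega$ and $g_i(y)=0$, so every feasible point of (MP-GEC) is feasible for (MP-PVI). Hence Theorem 4.2 applies to every local weakly Pareto solution of (MP-PVI) that meets its other assumptions.

(iii) If $z^*=0$ is allowed, as in the printed statement of [11], then (4.3) holds with zero multipliers under any of the readings, because $0\in W(0)$ by (4.1) and (2.2).

We close with two examples showing that both conventions are needed for $z^*\ne0$. In each, $n=m=l=q=1$. The mapping $(y,\mu)\mapsto(g(y),\mu)$ is a local diffeomorphism at $(\bar y,\lambda)$, so $\mathcal H$ is metrically subregular.

**Example 4.4** (Nonconvex $\Omega$). Let $\varphi(x,y)=-x$, $F(x,y)=x$ and $g(y)=1-y^2$. The set $\Omega$ is unbounded in both directions, so the variational inequality forces $x=0$. Thus $(\bar x,\bar y)=(0,1)$ solves (MP-PVI), and $\Lambda=\{0\}$.

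Since $0\in M(t,1)$ for $t\ge0$, the direction $(1,0)$ is critical, with $\eta=1/2$. Condition (4.2) holds because $\nabla_xF=1$. However, $N_\Gamma((0,0);(0,1/2))=R\times\{0\}$, so $w^*\in W(v^*)$ requires $v^*=0$. The first component of (4.3) then gives $z^*=0$.

**Example 4.5** (Calm objective). The definition of directional Lipschitz continuity displayed in [11] compares $\varphi$ only with its value at the reference point. This weaker property, calmness, holds at the origin for $\varphi(x,y)=-\sqrt{|xy|}$. Take $F(x,y)=y$ and $g(y)=y-1$. The feasible set is $R\times\{0\}$, the origin is optimal, and $\Lambda=\{0\}$. The direction $(1,0)$ is critical, with $\eta=0$. Condition (4.2) holds because $W(v^*)=\{0\}$ and $\nabla_yF=1$.

For $x>0$, the set $\widehat\partial\varphi(x,0)$ is empty, while $|\nabla_y\varphi(x,y)|=\frac12\sqrt{x/|y|}$ for $y\neq0$. The latter tends to infinity as $y/x\to0$. So the set of limits in Definition 2.2(ii) is empty, and (4.3) fails for every $z^*>0$.

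## 5 Conclusions

For an objective that is Lipschitz along a critical direction, the optimality condition of [11] for (MP-GEC) follows from one penalized minimization and the definitions of regular normals and subgradients. Weak Pareto optimality keeps the residual nonzero, and normalizing the residual produces the multipliers. Directional subregularity of the complementarity system and condition (4.2) are each used once, to show that the objective multiplier does not vanish.

## References

[1] K. Bai and J.J. Ye, Directional necessary optimality conditions for bilevel programs, *Math. Oper. Res.* 47 (2022) 1169–1191; arXiv:2004.01783.

[2] M. Benko, H. Gfrerer and J.V. Outrata, Calculus for directional limiting normal cones and subdifferentials, *Set-Valued Var. Anal.* 27 (2019) 713–745.

[3] M. Benko and P. Mehlitz, On the directional asymptotic approach in optimization theory, *Math. Program.* 209 (2025).

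[4] F.H. Clarke, A new approach to Lagrange multipliers, *Math. Oper. Res.* 1 (1976) 165–174.

[5] A.L. Dontchev and R.T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, 2014.

[6] H. Gfrerer, On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs, *Set-Valued Var. Anal.* 21 (2013) 151–176.

[7] H. Gfrerer, Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, *SIAM J. Optim.* 24 (2014) 898–931; arXiv:1611.08257.

[8] F. Harder, A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints, arXiv:2011.04474.

[9] W. Mao and J.J. Ye, Directional optimality conditions for optimization problems in Asplund spaces, arXiv:2608.26328, 2026.

[10] E.J. McShane, The Lagrange multiplier rule, *Amer. Math. Monthly* 80 (1973) 922–925.

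[11] F.-Y. Meng, Z.-H. Xiao and Y.-H. Ren, Directional optimality conditions for multiobjective program constrained by parameterized variational inequalities, accepted for publication January 2022.

[12] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

[13] L.P. Pang, F.Y. Meng, S. Chen and D. Li, Optimality condition for multi-objective optimization problem constrained by parameterized variational inequalities, *Set-Valued Var. Anal.* 22 (2014) 285–298.

[14] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] J.J. Ye and Q.J. Zhu, Multiobjective optimization problems with variational inequality constraints, *Math. Program.* 96 (2003) 139–160.
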